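\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\suf}{\mathsf{suf}}
\newcommand{\two}{\mathsf{two}}
\newcommand{\bx}{\mathsf{box}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}

\title{A Classification of Hardness Patterns\\ for Lex Bounds on Multiset Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The domain of a multiset variable can be represented by subset bounds, or by bounds in one of eight orderings built from cardinality, variety, and (co)lexicographic position. Law, Lee, Woo, and Walsh gave a constraint on which bounds consistency is polynomial for subset bounds and NP-hard for length-lex bounds. We determine all separations of this kind, assuming $\PP\neq\NP$. Call a set of representations a \emph{hardness pattern} if some constraint is NP-hard for its members and polynomial for the others. For constraints of fixed arity on multisets written out element by element, exactly 50 of the 512 sets are patterns. Each arises from a unary constraint with multiplicities at most two, and the criterion extends to all hybrids of the nine representations. With multiplicities written in binary, there are 112 patterns for unary constraints and 128 for every larger fixed arity. With unbounded arity, all 512 occur. We also give a constraint on one set variable that is polynomial for all eight orderings and NP-hard for subset bounds. Hence the published claim that tractability for length-lex bounds implies tractability for subset bounds fails unless $\PP=\NP$.
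\end{abstract}

\section{Introduction}

Many design and scheduling problems ask for collections in which an object may appear more than once. A multiset variable models such a collection directly. Its domain is usually too large to store, so a solver keeps only bounds on it. The choice of bounds affects how much a constraint can prune, and also whether the pruning can be computed in polynomial time.

Gervet (1997) represented set domains by subset bounds (SB), and Sadler and Gervet (2008) combined these with cardinality and lexicographic bounds. Gervet and Van Hentenryck (2006) introduced length-lex bounds. Sellmann (2009) showed that the length-lex fixpoint of two unary constraints can be NP-hard to find. Yip and Van Hentenryck (2010) studied the product of length-lex and subset bounds, and gave exponential-time propagators for NP-hard intersection constraints. For multisets, Law, Lee, and Woo (2009) added reasoning about variety, the number of distinct elements.

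The closest work to ours is that of Law, Lee, Woo, and Walsh (2011), who defined eight orderings of multisets. Their Theorem~1 gives a unary set constraint on which bounds consistency (BC) is polynomial for SB and NP-hard for length-lex. Their Theorem~2 states, with a proof sketch, that the reverse cannot happen. They do not compare the cost of BC between the eight orderings, and they close by asking whether two of them can be used together.

We extend their separation to a classification. Assuming $\PP\ne\NP$, we determine for which subsets of the nine representations some constraint is NP-hard on the subset and polynomial outside it. Table~\ref{tab:count} counts these subsets. For fixed arity and multisets written out element by element, the answer depends on only two features of a representation: which entries of the occurrence vector it can fix, and whether it can fix the cardinality and the variety. The same criterion covers any combination of representations. One of the separations we obtain is the reverse one, and it shows that Theorem~2 of Law et al.\ is equivalent to $\PP=\NP$.

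\begin{table}[ht]\centering
\caption{The number of hardness patterns among the nine representations, if $\PP\neq\NP$.}
\label{tab:count}
\begin{tabular}{|l|c|c|c|}
\hline
Variables & Unary & Fixed arity $k\ge2$ & Unbounded arity\\
\hline
Sets & 8 & 8 & 8\\
Multisets, written out explicitly & 50 & 50 & 512\\
Multisets, multiplicities in binary & 112 & 128 & 512\\
\hline
\end{tabular}
\end{table}

We build on two earlier ideas. From Law et al.\ (2011) we take the device of letting a constraint hold trivially on values that a representation cannot exclude. From Van Hentenryck et al.\ (2008) we take the method of cutting an interval into pieces with a common prefix and enforcing BC through feasibility tests. Reductions between propagation and feasibility are studied in general by Bessiere et al.\ (2007).

\section{Background}

\subsection{Multiset Variables}

Following Walsh (2003), we identify a multiset over $\{1,\dots,n\}$ with its \emph{occurrence vector} $x\in\mathbb N^n$. It has two \emph{statistics}: the \emph{cardinality} $|x|=\sum_i x_i$, denoted by $L$, and the \emph{variety} $\|x\|$, the number of nonzero entries, denoted by $V$. We write $\le$ for the entrywise order and $a\vee b$ for the entrywise maximum. Small vectors are written as strings of digits.

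A variable has a \emph{universe} $u\in\mathbb N^n$ and takes values $x\le u$. It is a \emph{set variable} if no entry of $u$ exceeds~1. The universe is part of the input. In the \emph{explicit encoding} all multisets are written out element by element, so the input has size at least $n+|u|$. In the \emph{binary encoding} their entries are written in binary.

\subsection{Representations}

An SB domain is a \emph{box} $\{x: l\le x\le l'\}$ inside the universe. Each of the eight orderings compares multisets by comparing their \emph{keys} lexicographically. The four lex orderings have the keys
\[
\begin{array}{llll}
\text{LL:} & (|x|,x_1,\dots,x_n), & \text{LVL:} & (|x|,\|x\|,x_1,\dots,x_n),\\
\text{VL:} & (\|x\|,x_1,\dots,x_n), & \text{VLL:} & (\|x\|,|x|,x_1,\dots,x_n).
\end{array}
\]
The four colex orderings LC, VC, LVC, and VLC use $x_n,\dots,x_1$ instead. A domain for an ordering is an interval of the multisets $x\le u$, given by its two bounds. SB and the eight orderings are the nine \emph{basic} representations. The \emph{closure} of a nonempty set of multisets in one of them is the smallest domain containing the set.

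\begin{definition}
A \emph{hybrid representation} is a nonempty set $R$ of basic representations. An $R$-domain consists of one domain for each member of $R$ and denotes their intersection. Closures are taken separately for each member.
\end{definition}

We treat a basic representation as a hybrid with one member.

\subsection{Bounds Consistency}

A \emph{constraint} is a set of tuples of occurrence vectors. As in Law et al.\ (2011), its definition may refer to the number $n$ of elements. It is \emph{checkable} if membership can be decided in polynomial time. Given a domain for each variable, a \emph{support} is a tuple of values from the domains that satisfies the constraint. \emph{Enforcing BC} means reporting that there is no support, or else replacing each domain by the closure of the values that the variable takes in supports. For an ordering, this moves both bounds to the nearest supported values. All reductions between BC problems are polynomial-time Turing reductions.

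\begin{definition}
Fix a family of representations. A constraint \emph{realizes} a subset $H$ of the family if enforcing BC on it is NP-hard for every representation in $H$ and polynomial for every other one. We then call $H$ a \emph{hardness pattern}.
\end{definition}

\section{Types of Representations}

A \emph{prefix box} fixes $x_1,\dots,x_{i-1}$ for some $i$, confines $x_i$ to an interval, and lets the later entries range over the universe. A \emph{suffix box} is the mirror image. A \emph{two-sided box} is the intersection of a prefix box and a suffix box. We denote these three kinds by $\pre$, $\suf$, and $\two$, and arbitrary boxes by $\bx$. The whole universe is a box of every kind. The kinds are ordered by generality: $\pre<\two$, $\suf<\two$, and $\two<\bx$.

\begin{definition}
The \emph{type} of a hybrid $R$ is the pair $\tau(R)=(\pi,T)$. Here $T\subseteq\{L,V\}$ is the set of statistics in the keys of the members of $R$. The kind $\pi$ is $\bx$ if $R$ contains SB. Otherwise it is $\pre$ if all members are lex orderings, $\suf$ if all are colex orderings, and $\two$ if both occur. We write $(\pi,T)\le(\pi',T')$ if $\pi\le\pi'$ and $T\subseteq T'$.
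\end{definition}

For example, SB has type $(\bx,\emptyset)$, LL has type $(\pre,\{L\})$, and both LVL and VLL have type $(\pre,\{L,V\})$. The 511 hybrids have 13 types: $(\bx,\emptyset)$ and the twelve pairs with $T\ne\emptyset$. Our main result is that the order on types accounts for all separations.

\begin{theorem}\label{thm:main}
Assume $\PP\ne\NP$, use the explicit encoding, and fix $k\ge1$. A set $H$ of hybrid representations is realized by a constraint of arity $k$ if and only if
\[
R\in H \ \text{ and }\ \tau(R)\le\tau(R') \quad\text{imply}\quad R'\in H .
\]
Every such $H$ is realized by a checkable unary constraint whose hard cases need only multiplicities at most~2.
\end{theorem}

Among the nine basic representations, the condition reads as follows. LVL is in $H$ exactly when VLL is, and both are in $H$ if LL or VL is. The same holds for the colex orderings, and SB is unrestricted. Any set obeying these rules extends, by upward closure, to a pattern of hybrids with no further basic members. There are five choices for the lex orderings and five for the colex orderings, which gives $5\cdot5\cdot2=50$ patterns.

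The next two sections prove the two directions of Theorem~\ref{thm:main}.

\section{Simulation}

A \emph{cell} is the set of vectors in a box whose cardinality and variety lie in given intervals. The intersection of two cells is a cell. A \emph{key range} of an ordering is the set of $x\le u$ whose keys lie between two given tuples. If it is nonempty, it is an interval. Every key range splits into $O(n)$ \emph{pieces}, each of which fixes some initial entries of the key and confines the next entry to an interval. Each piece is a cell.

\begin{proposition}\label{prop:cell}
In either encoding, the following can be done in polynomial time:
(i) testing whether a cell is empty;
(ii) writing a domain of any hybrid as a union of cells;
(iii) computing the closure of a nonempty union of cells in any hybrid.
\end{proposition}

\begin{proof}
(i) Let the box be $l\le x\le l'$, and assume $l\le l'$. Put $F=\{i:l_i>0\}$ and $O=\{i:l_i=0<l'_i\}$. A vector of variety $j$ uses exactly $q=j-|F|$ positions of $O$, so we need $0\le q\le|O|$. Its cardinality is at least $|l|+q$. It is at most the sum of $l'_i$ over $F$ and over the $q$ positions of $O$ with largest $l'_i$. Every integer between these limits is attained by using those $q$ positions. We try each allowed $j\le n$.

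(ii) Intersect one piece from each of the at most eight intervals, together with the SB box if there is one, in all possible ways.

(iii) A key is a number in base $|u|+1$ with polynomially many bits. By (i), we can test whether a union of cells meets a key range. Binary search therefore finds its least and greatest members in any ordering. For SB, we use binary search on each entry.
\end{proof}

\begin{proposition}\label{prop:feas}
For any constraint, hybrid, and encoding, enforcing BC and deciding whether a support exists reduce to each other.
\end{proposition}

\begin{proof}
Enforcing BC decides whether a support exists. Conversely, run the binary searches of Proposition~\ref{prop:cell}(iii) with the test for a support in place of the test for emptiness. Each step shrinks one member of one domain to a smaller box or to a key range. The bounds of a nonempty key range are computed by Proposition~\ref{prop:cell}(iii).
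\end{proof}

A \emph{$(\pi,T)$-cell} is the set of vectors in a box of kind $\pi$ that have prescribed values of the statistics in~$T$.

\begin{proposition}\label{prop:type}
(i) In either encoding, every nonempty $\tau(R)$-cell equals its $R$-closure, and so is an $R$-domain.
(ii) In the explicit encoding, if $\tau(R)\le\tau'$, then every $R$-domain can be written in polynomial time as a union of $\tau'$-cells.
\end{proposition}

\begin{proof}
Let $\tau(R)=(\pi,T)$.

(i) Let $Q$ be the cell. It suffices to give, for each $\alpha\in R$, an $\alpha$-domain $A_\alpha$ such that $Q=\bigcap_\alpha A_\alpha$. If $\pi=\bx$, let $A_{\rm SB}$ be the box of $Q$. For each ordering $\alpha\in R$, let $A_\alpha$ fix the statistics of $\alpha$ to their values on $Q$ and do nothing else.

Otherwise the box of $Q$ is $B\cap B'$ for a prefix box $B$ and a suffix box $B'$. We take $B'$ to be the whole universe if $\pi=\pre$, and likewise $B$ if $\pi=\suf$. Let $A_\alpha$ consist of the vectors that have the prescribed values of the statistics of $\alpha$ and lie in $B$ (for lex $\alpha$) or $B'$ (for colex $\alpha$). These sets are key ranges, and their intersection is $Q$.

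(ii) A piece of a lex interval is a prefix box with restrictions on the statistics, and a piece of a colex interval is a suffix box with such restrictions. A nonempty intersection of prefix boxes is a prefix box, and likewise for suffix boxes. Hence each cell from Proposition~\ref{prop:cell}(ii) is a box of kind $\pi$ with restrictions only on statistics in $T$. Let $\tau'=(\pi',T')$. The box is also of kind $\pi'$. Split the cell according to the values of the statistics in $T'$. There are at most $(|u|+1)(n+1)$ cases, which is polynomial in the explicit encoding.
\end{proof}

\begin{theorem}\label{thm:sim}
In the explicit encoding, for any constraint of fixed arity, enforcing BC for $R$ reduces to enforcing BC for $R'$ whenever $\tau(R)\le\tau(R')$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:type}, each $R$-domain is a union of polynomially many $R'$-domains, which we can compute. Choose one of them for each variable and test for a support. As the arity is fixed, there are polynomially many choices. Now apply Proposition~\ref{prop:feas}.
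\end{proof}

The reduction treats the constraint as a black box, so it also applies to constraints that carry data such as weights. It bears on the closing question of Law et al.\ (2011), which concerns combining LVL with VLL. The hybrid of these two has the same type as each of them. Under the hypotheses of Theorem~\ref{thm:sim}, a polynomial BC algorithm for either one therefore yields a polynomial algorithm for their combination.

\section{Separation}

\subsection{Code Words and Guards}

Fix an encoding of 3-CNF formulas by bit strings, such that a string of length $m$ has at most $m$ variables and can be padded to any greater length. Let $w$ and $y$ be bit strings of length $m\ge1$. The string $s=wy$ is \emph{good} if $w$ encodes a formula and the assignment $y$ satisfies it. Surplus bits of $y$ are ignored.

Write bit 0 as the \emph{block} $\beta(0)=(0,2)$ and bit 1 as $\beta(1)=(2,0)$. The \emph{code word} $z(s)$ of a string $s\in\{0,1\}^{2m}$ is the vector
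\[
(1,\ \beta(s_1),\ \dots,\ \beta(s_{2m}),\ 1)
\]
followed by its own reversal. It has $n=8m+4$ entries, cardinality $n$, and variety $v=4m+4$. Its four entries equal to 1 are the \emph{flags}: a first, a last, and two middle flags. The string $w$ can be read from the first $2m+1$ entries, and also from the last $2m+1$.

\begin{definition}
For a type $\tau=(\pi,T)$, the \emph{guard} $G_\tau$ is the set of $x\in\mathbb N^{8m+4}$ that meet the following conditions.
\begin{itemize}
\item The entry of $x$ is 1 at the first flag if $\pi=\pre$, at the last flag if $\pi=\suf$, at both of these if $\pi=\two$, and at all four flags if $\pi=\bx$.
\item $|x|=n$ if $L\in T$, and $\|x\|=v$ if $V\in T$.
\end{itemize}
The unary constraint $C_\tau$ states that if $x\in G_\tau$, then $x=z(s)$ for a good string $s$. It holds for all vectors whose number of entries is not of the form $8m+4$ with $m\geq1$.
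\end{definition}

This constraint is checkable. It can be hard only for a representation that can stay inside the guard while leaving several code words available. We say that a guard \emph{defeats} $R$ if every $R$-domain containing two distinct code words, in any universe, also contains a vector outside the guard.

\begin{proposition}\label{prop:defeat}
If $\tau\not\le\tau(R)$, then $G_\tau$ defeats $R$.
\end{proposition}

\begin{proof}
Let an $R$-domain $D$ contain distinct code words $a$ and $b$. Call the first block in which they differ the \emph{left block}, and its mirror image the \emph{right block}. Then $a$ and $b$ agree before the left block and after the right block. In both blocks, $a\vee b$ equals $(2,2)$ and the entrywise minimum equals $(0,0)$.

We obtain a vector $e$ by modifying $a$. To \emph{write} $r\in\{0,1,2\}$ means to replace the left block by $(1,r)$, or the right block by $(r,1)$. In one block, this changes the pair (cardinality, variety) by
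\[
(-1,0)\ \text{ for } r=0,\qquad (0,+1)\ \text{ for } r=1,\qquad (+1,+1)\ \text{ for } r=2 .
\]
Writing keeps the vector in the SB closure of $\{a,b\}$. If we write in the left block and change nothing before it, then $e$ lies strictly between $a$ and $b$ in the lex order of vectors, because $0<1<2$. The same holds for the right block and the colex order. All our modifications give $e\le a\vee b$, so $e$ belongs to the universe.

Let $\tau=(\pi,T)$ and $\tau(R)=(\pi',T')$. At least one of three cases applies.

\emph{Case 1: $L\in T\setminus T'$.} Write 0 in both blocks. Then $e$ lies between $a$ and $b$ in the SB, lex, and colex senses, and has variety $v$. No member of $R$ uses cardinality, so $e\in D$. Since $|e|=n-2$, we have $e\notin G_\tau$.

\emph{Case 2: $V\in T\setminus T'$.} Write 1 in both blocks. Again $e$ lies between $a$ and $b$ in all three senses, and now it has cardinality $n$. No member of $R$ uses variety, so $e\in D$. Since $\|e\|=v+2$, we have $e\notin G_\tau$.

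\emph{Case 3: $\pi\not\le\pi'$.} Then $R$ does not contain SB. If $\pi'=\pre$, the guard requires the last flag. Write 2 in the left block and set the last flag to 0. The case $\pi'=\suf$ is symmetric. If $\pi'=\two$, then $\pi=\bx$. Write 2 in both blocks and set both middle flags to 0. In each case $e$ has the same cardinality and variety as $a$ and $b$, and lies between them in every direction (lex or colex) that $R$ uses. So $e\in D$, and $e$ lacks a flag that the guard requires.
\end{proof}

For example, take $m=1$, $a=z(00)$, and $b=z(01)$. Case~2 gives
\[
\begin{array}{rcl}
a&=&1\ 02\ 02\ 1\ 1\ 20\ 20\ 1,\\
e&=&1\ 02\ 11\ 1\ 1\ 11\ 20\ 1,\\
b&=&1\ 02\ 20\ 1\ 1\ 02\ 20\ 1.
\end{array}
\]
All three have cardinality 12, so an LL interval containing $a$ and $b$ must contain $e$. An LVL interval can exclude $e$, whose variety is 10 rather than 8.

\subsection{Realizing the Patterns}

\begin{theorem}\label{thm:sep}
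In either encoding, enforcing BC on $C_\tau$ is NP-hard for $R$ if $\tau\le\tau(R)$, already on the universes $(2,\dots,2)$. For every other hybrid $R$, it is polynomial on all universes.
\end{theorem}

\begin{proof}
Suppose $\tau\le\tau(R)=(\pi',T')$, and let $w$ encode a formula in $m$ bits. Define a $\tau(R)$-cell $Q_w$ as follows. The statistics in $T'$ have the values they have on code words. The vector agrees with $z(w0^m)$ on the first $2m+1$ entries if $\pi'=\pre$, on the last $2m+1$ if $\pi'=\suf$, on both groups if $\pi'=\two$, and on both groups and the middle flags if $\pi'=\bx$.

Then $Q_w\subseteq G_{\tau(R)}\subseteq G_\tau$, and the code words in $Q_w$ are exactly the vectors $z(wy)$ for $y\in\{0,1\}^m$. Thus $Q_w$ contains a support if and only if the formula is satisfiable. By Propositions~\ref{prop:type}(i) and~\ref{prop:cell}(iii), $Q_w$ is an $R$-domain that we can compute. This proves hardness.

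Now suppose $\tau\not\le\tau(R)$, and let $D$ be an $R$-domain with $n=8m+4$. The complement of $G_\tau$ in the universe is a union of a constant number of cells. By Proposition~\ref{prop:cell}, we can test whether $D$ meets it. If it does, a support exists. If it does not, $D$ contains at most one code word, by Proposition~\ref{prop:defeat}.

We look for this code word in each cell of $D$. All code words have the same statistics and flags, and a box restricts each bit of $s$ separately. So the search takes polynomial time. A support exists if and only if we find a code word and its string is good. For other values of $n$, a support exists whenever $D$ is nonempty. Proposition~\ref{prop:feas} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let a constraint of arity $k$ realize $H$, with $R\in H$ and $\tau(R)\le\tau(R')$. By Theorem~\ref{thm:sim}, BC is NP-hard for $R'$. As $\PP\ne\NP$, it is not polynomial, so $R'\in H$.

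Conversely, let $H$ satisfy the condition. The constraint that always holds realizes $\emptyset$. Otherwise let $\tau_0,\dots,\tau_{j-1}$ be the types of the members of $H$. We \emph{interleave} their constraints: on vectors with $8m+4$ entries we apply $C_{\tau_i}$, where $i=m\bmod j$. By padding the formula, each hardness reduction can choose $m$ in the residue class it needs. So BC is NP-hard for every $R\in H$. If $R\notin H$, then no $\tau_i$ is below or equal to $\tau(R)$, and Theorem~\ref{thm:sep} gives a polynomial algorithm for every $m$. For arity $k>1$, add variables that the constraint ignores.
\end{proof}

The same argument shows that interleaving any of the constraints built below realizes the union of their patterns.

As an example, consider $C_{(\two,\{L\})}$. BC on it is polynomial for each of the nine basic representations. Yet it is NP-hard for the hybrid of LL with LC, and for the hybrid of LL with SB.

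\section{Set Variables}

On sets, cardinality equals variety. The four lex orderings therefore coincide, as do the four colex orderings.\footnote{The ordering of Gervet and Van Hentenryck (2006) lists the sets of each cardinality in the opposite direction to LL. An interval of either ordering is a union of at most three intervals of the other, so the choice makes no difference for constraints of fixed arity.} No other restriction on patterns applies.

\begin{theorem}\label{thm:set}
On set variables, each of the eight unions of the classes $\{\mathrm{SB}\}$, the lex orderings, and the colex orderings is realized by a checkable unary constraint. If $\PP\ne\NP$, no constraint of any arity realizes another subset of the nine basic representations.
\end{theorem}

\begin{proof}
Only the first claim needs proof, and it suffices to consider SB, LL, and LC. Repeat the construction with the blocks $\beta(0)=0011$ and $\beta(1)=1100$. Code words are now sets with $n=16m+4$ entries and cardinality $8m+4$. Use the types $(\bx,\emptyset)$, $(\pre,\{L\})$, and $(\suf,\{L\})$, with the new value of the cardinality in the guards. These three types are pairwise incomparable.

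We check Proposition~\ref{prop:defeat} for them. If $R$ is SB and the guard is one of the other two, take $e=a\vee b$, whose cardinality is too large. If $R$ is LL or LC, Case~3 applies, with the block $1011$ in place of $(1,2)$ and its reversal in place of $(2,1)$. Indeed, $1011$ lies strictly between $0011$ and $1100$, is at most their entrywise maximum, and has one more element than each.

The proof of Theorem~\ref{thm:sep} now applies with the universe $(1,\dots,1)$, and with $4m+1$ entries in place of $2m+1$. So each class is realized, and interleaving gives their unions.
\end{proof}

The patterns that contain LL but not SB recover Theorem~1 of Law et al.\ (2011). Their Theorem~2 asserts that any constraint with polynomial BC for LL also has polynomial BC for SB. If $\PP\ne\NP$, the pattern $\{\mathrm{SB}\}$ refutes this. If $\PP=\NP$, the assertion is true: BC on singleton domains checks the constraint, so the existence of a support in given boxes is in $\NP=\PP$. The assertion is thus equivalent to $\PP=\NP$.

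Their sketch converts subset bounds into LL bounds, and this step enlarges the domain. For example, the box spanned by $011$ and $110$ excludes $101$, but every LL interval containing the box includes it. A support in the interval need not be a support in the box.

\section{Binary Multiplicities}

In the binary encoding there can be exponentially many cardinalities, so Proposition~\ref{prop:type}(ii) no longer applies. More patterns appear, and unary constraints behave differently from the others.

\begin{theorem}\label{thm:bin}
Assume $\PP\ne\NP$, use the binary encoding, and let $H$ be a set of basic representations. Consider the following conditions, each together with its mirror image, in which lex and colex are exchanged.
\begin{enumerate}
\item[(A)] If $\mathrm{LL}\in H$ then $\mathrm{LVL}\in H$, and if $\mathrm{LVL}\in H$ then $\mathrm{VLL}\in H$.
\item[(B)] If $\mathrm{VLL}\in H$, then $\mathrm{LVL}\in H$ or $\mathrm{VLC}\in H$.
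\end{enumerate}
For each fixed $k\ge2$, a constraint of arity $k$ realizes $H$ if and only if (A) holds. A unary constraint realizes $H$ if and only if (A) and (B) hold. The constraints can be taken checkable.
\end{theorem}

\begin{proof}
\emph{Necessity.} A piece of an LL interval either restricts only the cardinality, or fixes the cardinality and a prefix box. In the first case it is an LVL key range. In the second it splits by variety into at most $n+1$ LVL key ranges. Similarly, a piece of an LVL interval splits by variety into at most $n+1$ VLL key ranges. As in Theorem~\ref{thm:sim}, for fixed arity LL reduces to LVL, and LVL reduces to VLL. This gives (A).

A piece of a VLL interval that restricts only the statistics is a VLC key range. Every other piece fixes both statistics and is an LVL key range. For a unary constraint we can test the pieces separately. Hence VLL is polynomial whenever both LVL and VLC are, which gives (B).

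\emph{Sufficiency.} Theorem~\ref{thm:sep} realizes $\{\mathrm{SB}\}$, $\{\mathrm{LL},\mathrm{LVL},\mathrm{VLL}\}$, and $\{\mathrm{LVL},\mathrm{VLL}\}$. We realize $\{\mathrm{VL}\}$ and $\{\mathrm{VLL},\mathrm{VLC}\}$ by unary constraints, and $\{\mathrm{VLL}\}$ by a constraint on two variables. Reversing all vectors gives the mirror images. Every $H$ satisfying (A) is a union of these patterns. If $H$ also satisfies (B), then $\{\mathrm{VLL}\}$ and $\{\mathrm{VLC}\}$ are not needed. Interleaving then finishes the proof, with $m$ read from the first variable.

Let $\val(s)$ be the number whose binary digits are $s$, most significant first. Obtain the new code word $z^*(s)$ from $z(s)$ by replacing both middle flags by $1+\val(s)$. It has variety $v$ and cardinality $n+2\val(s)$. Define the guards
\[
G_1=\{x: x_1=1,\ \|x\|=v\},\qquad G_2=\{x:\|x\|=v,\ |x|\ge n\}.
\]
For $i=1,2$, let $C_i$ state that if $x\in G_i$, then $x=z^*(s)$ for a good $s$.

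Consider $a=z^*(s)$ and $b=z^*(s')$ with $\val(s)<\val(s')$. Then $|b|\ge|a|+2$, and the middle entries of $b$ exceed those of $a$. Define the left and right blocks as before, from the first bit in which $s$ and $s'$ differ. The vector $a\vee b$ has variety greater than $v$, so both guards defeat SB. The following three modifications of $a$ all stay below $a\vee b$.
\begin{itemize}
\item Set the first flag to 0, write 2 in the right block, and add 1 to one middle entry. The result has variety $v$ and cardinality $|a|+1$, and lies between $a$ and $b$ in the colex order. So it lies between them in all orderings except possibly VL, and it is outside $G_1$.
\item Set the first flag to 0 and add 1 to both middle entries. The result has variety $v-1$ and cardinality $|a|+1$. It lies between $a$ and $b$ in LL, LC, LVL, and LVC, and it is outside $G_2$.
\item Write 0 in both blocks and set both middle entries to 1. The result has variety $v$ and cardinality $n-2$. It lies between $a$ and $b$ in VL and VC, and it is outside $G_2$.
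\end{itemize}
Thus $G_1$ defeats every basic representation other than VL, and $G_2$ defeats every one other than VLL and VLC.

The algorithm of Theorem~\ref{thm:sep} applies in these cases, provided we can search a cell for a new code word. A cell restricts each bit of $s$ separately and confines $\val(s)$ to an interval. That interval is a union of $O(m)$ sets obtained by fixing leading bits, so the search takes polynomial time.

For hardness, use the universe $(4^m,\dots,4^m)$. The vectors of variety $v$ that agree with $z^*(w0^m)$ on the first $2m+1$ entries form a VL interval inside $G_1$. The vectors of variety $v$ with
\[
n+2\val(w0^m)\ \le\ |x|\ \le\ n+2\val(w1^m)
\]
form both a VLL interval and a VLC interval inside $G_2$. In each of these intervals, the new code words are exactly the vectors $z^*(wy)$. Hence $C_1$ realizes $\{\mathrm{VL}\}$ and $C_2$ realizes $\{\mathrm{VLL},\mathrm{VLC}\}$.

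Finally, let $x$ and $x'$ be variables with $8m+4$ entries each, and put $\tau=(\pre,\{L,V\})$. Consider the constraint stating that if $x\in G_\tau$ and $x'\in G_2$, then $x=z(s)$ and $x'=z^*(s)$ for the same good $s$. It holds trivially on other pairs of lengths. It is NP-hard for VLL: give $x$ the domain $Q_w$ from Theorem~\ref{thm:sep}, and give $x'$ the interval just displayed.

Every other basic representation is defeated by $G_\tau$ or by $G_2$. Suppose both domains are nonempty. If one of them leaves its guard, a support exists. Otherwise one of them contains at most one code word. This leaves at most one candidate for $s$, which we find and check. So the constraint realizes $\{\mathrm{VLL}\}$.
\end{proof}

Condition (A) allows four choices within $\{\mathrm{LL},\mathrm{LVL},\mathrm{VLL}\}$ and four within its mirror image, and leaves SB, VL, and VC free. This gives $4\cdot4\cdot8=128$ patterns. Condition (B) removes those that meet these six orderings in exactly $\{\mathrm{VLL}\}$ or $\{\mathrm{VLC}\}$. There are 16 of them, which leaves 112.

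\section{Global Constraints}

The simulations above take time exponential in the arity. When the arity is unbounded, no implication between the basic representations survives.

\begin{theorem}\label{thm:global}
In either encoding, every subset of the nine basic representations is realized by a checkable constraint of unbounded arity. Its hard cases need only universes with at most five entries, each at most~2.
\end{theorem}

\begin{table}[ht]\centering
\caption{For each $\rho$, a pair $a,b$ and the vectors that other representations cannot exclude.}
\label{tab:pairs}
\begin{tabular}{|l|l|l|l|l|}
\hline
$\rho$ & $a$ & $b$ & $a\vee b$ & A vector outside $W_\rho$ in the $\sigma$-closure of $\{a,b\}$, with $\sigma$ in brackets\\
\hline
SB & 011 & 110 & 111 & 101 (all eight orderings)\\
LL & 1020 & 1101 & 1121 & 0111 (VL, LVL, VLL); \ 0120 (all colex orderings)\\
VL & 102 & 110 & 112 & 012 (LL, LVL, VLL); \ 101 (all colex orderings)\\
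LVL & 220 & 121 & 221 & 211 (LL, LC, LVC); \ 111 (VL, VC, VLL, VLC)\\
VLL & 10222 & 11111 & 11222 & 00222 (LL, LC, LVL, LVC); \ 01222 (VC, VLC); \ 11110 (VL)\\
\hline
\end{tabular}
\end{table}

\begin{proof}
Table~\ref{tab:pairs} gives a pair $a,b$ for SB and for each lex ordering $\rho$. Reverse the vectors to obtain pairs for the colex orderings. Let $W_\rho$ be the $\rho$-closure of $\{a,b\}$ in the universe $a\vee b$. We have $W_{\rm SB}=\{010,011,110,111\}$. For each ordering, $a$ and $b$ are consecutive, so $W_\rho=\{a,b\}$:
\begin{itemize}
\item In LL, the vectors of cardinality 3 are $0021, 0111, 0120, 1011, 1020, 1101, 1110$.
\item In VL, the vectors of variety 2 are $011, 012, 101, 102, 110$.
\item In LVL, the vectors of cardinality 4 are $220, 121, 211$.
\item In VLL, variety 4 ends with $01222, 10222$, and variety 5 begins with $11111$.
\end{itemize}
For each ordering $\sigma\ne\rho$, the table lists a vector below $a\vee b$ and outside $W_\rho$ whose $\sigma$-key lies between those of $a$ and $b$. For $\sigma=\mathrm{SB}\ne\rho$, the vector $a\vee b$ serves the same purpose. Hence, for every $\sigma\ne\rho$ and in any universe, a $\sigma$-domain containing $a$ and $b$ is not contained in $W_\rho$.

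Define a constraint on $2m$ variables as follows. If all values lie in $W_\rho$, then each must be $a$ or $b$, and reading $a$ as 0 and $b$ as 1 must give a good string. For odd arity the constraint always holds.

For $\rho$ this is NP-hard. Give the first $m$ variables singleton domains that spell $w$, and give the others the domain $W_\rho$. A support exists if and only if the formula $w$ is satisfiable.

Now let $\sigma\ne\rho$, and suppose all domains are nonempty. As $|W_\rho|\le4$, listing up to five members of each domain shows whether it is contained in $W_\rho$. Proposition~\ref{prop:cell} lets us do this in polynomial time. If some domain is not contained in $W_\rho$, a support exists. Otherwise no domain contains both $a$ and $b$, so there is at most one tuple to check. By Proposition~\ref{prop:feas}, the constraint realizes $\{\rho\}$. Interleaving on $m$ realizes any union of these patterns.
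\end{proof}

The table also bears on compactness. In the universe $1121$, the LL closure of $\{1020,1101\}$ is smaller than its LVL closure. So the statement in Proposition~4 of Law et al.\ (2011) that LVL is more compact than LL does not hold for arbitrary sets of multisets.

\section{Conclusion}

Assuming $\PP\ne\NP$, we have determined every way in which one constraint can divide subset bounds and the eight lex-induced orderings into polynomial and NP-hard cases. For fixed arity and explicit multisets, the answer is given by an order on 13 types, and it covers hybrids as well. In that setting, LVL, VLL, and their combination are polynomially equivalent, whereas tractability for subset bounds neither implies nor follows from tractability for any ordering. Binary multiplicities remove some of the implications, and unbounded arity removes all of those between basic representations of multisets.

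These are worst-case results, and the separating constraints were built for the purpose. It would be interesting to learn which patterns occur among the constraints that solvers provide.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bessiere, C.; Hebrard, E.; Hnich, B.; and Walsh, T. 2007. The complexity of reasoning with global constraints. \emph{Constraints} 12(2).
\item Gervet, C. 1997. Interval propagation to reason about sets: Definition and implementation of a practical language. \emph{Constraints} 1(3).
\item Gervet, C., and Van Hentenryck, P. 2006. Length-lex ordering for set CSPs. In \emph{Proc.\ AAAI}.
\item Law, Y.~C.; Lee, J.~H.~M.; and Woo, M.~H.~C. 2009. Variety reasoning for multiset constraint propagation. In \emph{Proc.\ IJCAI}.
\item Law, Y.~C.; Lee, J.~H.~M.; Woo, M.~H.~C.; and Walsh, T. 2011. A comparison of lex bounds for multiset variables in constraint programming. In \emph{Proc.\ AAAI}. arXiv:1106.5890.
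\item Sadler, A., and Gervet, C. 2008. Enhancing set constraint solvers with lexicographic bounds. \emph{Journal of Heuristics} 14(1).
\item Sellmann, M. 2009. On decomposing knapsack constraints for length-lex bounds consistency. In \emph{Proc.\ CP}.
\item Van Hentenryck, P.; Yip, J.; Gervet, C.; and Dooms, G. 2008. Bound consistency for binary length-lex set constraints. In \emph{Proc.\ AAAI}.
\item Walsh, T. 2003. Consistency and propagation with multiset constraints: A formal viewpoint. In \emph{Proc.\ CP}.
\item Yip, J., and Van Hentenryck, P. 2010. Exponential propagation for set variables. In \emph{Proc.\ CP}.
\end{list}

\end{document}
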